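# Taxa or characters? The exact trade-off for resolving a deep phylogenetic divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short ancient branch surrounded by long ones can be resolved by sequencing more sites or by sampling more taxa. We determine the trade-off between the two for sparsely and randomly sampled birth–death trees, under a molecular clock and any reversible substitution model. We find the exact exponential order of the sequence length below which no method beats guessing and above which a distance method succeeds. The substitution model enters through one number $\gamma$, which is twice its spectral gap divided by the diversification rate. For an interior edge of fixed length, the required sequence length falls with the number $N$ of taxa as $N^{-2}$, $N^{-2\gamma}$, $N^{-1}$ or $N^{-\gamma/(1-\gamma)}$, according to the regime. Consequently, adding taxa lowers the exponential order of the total amount of sequencing precisely when $\gamma>1/2$. This threshold is half the Kesten–Stigum threshold for ancestral state reconstruction. We also find the cheapest design when the interior edge is very short.

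## 1. Background

The standard hard case for phylogenetic inference is an ancient rapid radiation, in which four lineages of length $L$ surround an interior edge of length $l_0$. Fischer and Steel (2009) showed that four taxa then require of order $e^{bL}/l_0^2$ sites. Martyn and Steel (2012) showed that, without a clock, one long branch already forces a bound of this form. They went on to ask what is gained by breaking up long branches with further taxa, and observed that the gain can be exponential when the new taxa are plentiful and ideally placed. They also proposed that a whole subtree should behave like one branch of some 'effective' length.

Real additional taxa are not ideally placed. Their positions must be inferred from the same sequences, and each of them has to be paid for. Whether the effort is better spent on taxa or on characters is a long-standing question (Graybeal, 1998), on which simulations have pointed both ways (Rosenberg and Kumar, 2001; Zwickl and Hillis, 2002). Analytical studies have compared particular designs (Susko and Roger, 2012) or evaluated a measure of informativeness on Yule trees (Mulder and Crawford, 2015).

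Two bodies of rigorous work come closest. The first gives lower bounds for a deep divergence between large groups, based on the decay of information about ancestral states, but no matching methods (Sober and Steel, 2002; Mossel, 2003, 2004; Mossel and Steel, 2005). The second shows that a whole tree can be recovered from logarithmically many sites if all its branches are short enough (Mossel, 2004; Daskalakis et al., 2011; Mossel et al., 2011; Roch, 2011). A sparse sample of species has long pendant branches, so these upper bounds do not apply to it.

In this paper we give matching lower and upper bounds for random taxon sampling. There are two obstacles: the short edge must be *resolved*, and the taxa of interest must be *placed* among the additional ones. The required sequence length is the larger of the two corresponding lengths. The second obstacle produces a transition that is absent when group membership is known. On one side of it, the optimal method starts from pairs of close relatives. On the other, it succeeds with sequences too short to detect the correlation between typical sister taxa.

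We use several existing ideas. The eigenvector statistic is from Mossel and Peres (2003), and averaging it over clades is from Roch (2011). Lemma 4.1 is a version of the principle of Janson and Mossel (2004) that weak signals on a tree combine linearly. The first step of our method for slowly evolving sites parallels the information threshold for clustering Gaussian mixtures (Banks et al., 2018; Even et al., 2024).

## 2. Preliminaries

We measure time backwards from the present, call it *age*, and scale it so that the speciation rate is 1. Extinction is added in Section 6.1. Limits are as $T\to\infty$, and 'w.h.p.' means with probability tending to 1. Constants $C,c>0$ depend only on the fixed parameters. We write $x\lesssim y$ if $x\le T^Cy$ for large $T$.

**The tree.** Four lineages, numbered 1 to 4, start at age $T$. They form two sister pairs, each of which splits at age $T$, and the pairs meet at a root of age $T+l_0/2$. The unrooted interior edge therefore has length $l_0$, and we take $l_0=e^{-\alpha T}$ with $\alpha\ge0$. The pairing $\tau$ is uniform on the three possibilities. Each lineage founds an independent Yule (pure-birth) tree, with $M=e^T$ extant species on average.

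**The sample.** Each extant species is sampled independently with probability $\rho=e^{-(1-\nu)T}$, where $0<\nu<1$. The sampled species are the *taxa*, and $n$ is their number. They fall into four *groups* of expected size $N=e^{\nu T}$. W.h.p. no group is empty, and we ignore the contrary event. One taxon is chosen uniformly from each group $i$, labelled $i$, and called *focal*. The other taxa are labelled in random order.

**The sequences.** We observe $k=\lceil e^{\kappa T}\rceil$ sites, where $\kappa>0$. They evolve i.i.d. under a stationary, irreducible, reversible Markov process on a finite set $G$ with $|G|\ge2$. Its rate matrix is $Q$ and its equilibrium distribution is $\pi$. We denote the spectral gap of $Q$ by $\gamma/2$.

A *method* sees the labelled sequences, knows $Q$, $T$ and the exponents, and returns an estimate of $\tau$. It is not told which group a non-focal taxon belongs to.

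Let $\phi$ satisfy $Q\phi=-(\gamma/2)\phi$ and $\sum_x\pi(x)\phi(x)^2=1$. Let $Y_a$ be the state of taxon $a$ at one site, and let $u_{ab}$ be the age of the most recent common ancestor of $a$ and $b$. Then
$$\Sigma_{ab}:=\mathbb E[\phi(Y_a)\phi(Y_b)\mid\text{tree}]=e^{-\gamma u_{ab}}.$$
The sets $B_a(u)=\{b:u_{ab}\le u\}$ partition the taxa, and we call them *$u$-clades*. Put
$$m(u)=\rho e^u,\qquad u_0=(1-\nu)T,\qquad \chi(u)=\min\{1,\;m(u)e^{-\gamma u}\}.$$
Thus $m(u)$ is the expected number of taxa below a lineage of age $u$, and $m(u_0)=1$. The quantity $\chi(u)$ will measure the information that these taxa carry about the state of that lineage.

### 2.1. Regularity of the sampled tree

We use two standard facts about Yule trees.

**(Y1)** A lineage has a geometric number $Z$ of descendants after time $u$, with $\mathbb EZ=e^u$ and $\mathbb EZ(Z-1)\le2e^{2u}$. The number of taxa below a lineage of age $u$, given that it is positive, is geometric with mean $1+\rho(e^u-1)$. The size of a group, divided by $N$, converges in law to an exponential variable.

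**(Y2)** For a non-negative function $F$ of a group's tree and a marked taxon, $\mathbb E\sum_aF(\text{tree},a)=N\,\mathbb E^*F$. Under $\mathbb P^*$, the lineage leading to the marked taxon (the *spine*) gives birth at rate 2 to independent ordinary Yule trees. This is the many-to-one formula (Hardy and Harris, 2009).

These facts have two consequences for focal taxa.

**(F1)** An event $E$ concerning a focal taxon has probability $o(1)$ if $\mathbb P^*(E)=o(1)$. Indeed, $\mathbb P(E)\le\mathbb P(\text{group size}<\eta N)+\mathbb P^*(E)/\eta$ for every $\eta>0$.

**(F2)** A set of $o(N)$ taxa, determined without reference to which taxa are focal, w.h.p. contains no focal taxon.

**Lemma 2.1.** *The following hold w.h.p.*

*(a) No path from the root to a taxon has more than $6T$ vertices.*

*(b) $|B_a(u)|\lesssim\max\{1,m(u)\}$ for all $a$ and all $u\ge0$. In particular, $n\lesssim N$.*

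*(c) At each of a bounded number of prescribed ages $u<T$, there are at most $\sqrt T\,e^{T-u}$ lineages.*

*(d) At most $N/\sqrt T$ taxa $a$ have $|B_a(u_0-\log T)|>1$.*

*Proof:* By (Y2), the expected number of taxa with more than $5T$ speciation events in their ancestry is at most
$$4e^T\,\mathbb P(\mathrm{Poisson}(2T)>5T)\le4e^{T+2(e-1)T-5T}\to0.$$
This gives (a). By (Y1), a lineage of age $u$ has more than $\lceil4T\max\{1,m(u)\}\rceil$ taxa below it with probability at most $e^{-2T}$. A union bound over the lineages at integer ages and at age $T$ gives (b). Part (c) is Markov's inequality. So is (d), since by (Y2) the expected number of such taxa is at most $4N\cdot2m(u_0-\log T)=8N/T$. $\Box$

For non-empty sets of taxa, let $\Sigma(S,S')$ be the average of $\Sigma_{ab}$ over $a\in S$ and $b\in S'$. Put $V(S)=\Sigma(S,S)$.

**Lemma 2.2.** *Suppose Lemma 2.1(b) holds. For every taxon $a$, every $1\le z\le e^T$ and every set $S$ with $|S|\le z$,*
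$$\sum_{b\in S}\Sigma_{ab}\lesssim\max_{b\in S}\Sigma_{ab}+\rho^\gamma+z^{1-\gamma}\rho^\gamma.\tag{1}$$
*Consequently $V(S)\lesssim|S|^{-1}+(\rho/|S|)^\gamma$, and*
$$V(S)\lesssim e^{-\gamma u}/\chi(u)\qquad\text{whenever }|S|\gtrsim m(u).\tag{2}$$

*Proof:* The number of terms with $u_{ab}\le u_0$ is $\lesssim1$. The terms with $u_{ab}>u_0+\log z$ sum to at most $z(\rho/z)^\gamma$. Divide the ages in between into $O(T)$ intervals of length at most 1. An interval ending at $v$ contributes $\lesssim m(v)e^{-\gamma v}$. This function of $v$ is monotone, and its values at $u_0$ and $u_0+\log z$ are $\rho^\gamma$ and $z^{1-\gamma}\rho^\gamma$. This proves (1).

The bound on $V(S)$ follows by taking $z=|S|$. For (2), note that $e^{-\gamma u}/\chi(u)=\max\{e^{-\gamma u},1/m(u)\}$. $\Box$

## 3. The required sequence length

Define a *resolution exponent* and a *placement exponent* by
$$\kappa_{\rm res}=2\alpha+2\max\{\gamma-\nu,0\},\qquad
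\kappa_{\rm pl}=\begin{cases}2\gamma(1-\nu)&\text{if }\gamma\ge\frac12,\\[2pt] 2\gamma-\nu&\text{if }\gamma<\frac12,\ \nu\le\gamma,\\[2pt] \gamma(1-\nu)/(1-\gamma)&\text{if }\gamma<\frac12,\ \nu>\gamma.\end{cases}$$
Equivalently,
$$e^{-\kappa_{\rm res}T}=l_0^2\,\chi(T)^2,\qquad e^{-\kappa_{\rm pl}T}=\max_{u_0\le u\le T}e^{-\gamma u}\chi(u).\tag{3}$$
To check the second identity, write $e^{-\gamma u}\chi(u)=\min\{e^{-\gamma u},\rho e^{(1-2\gamma)u}\}$. If $\gamma\ge1/2$, the maximum is at $u_0$. If $\gamma<1/2$, it is at $\xi T$, where
$$\xi=\min\{1,(1-\nu)/(1-\gamma)\}.$$

**Theorem 3.1.** *Let $\kappa^*=\max\{\kappa_{\rm res},\kappa_{\rm pl}\}$.*

*(i) If $\kappa<\kappa^*$, then for every method the probability of returning $\tau$ tends to $1/3$.*

*(ii) If $\kappa>\kappa^*$, there is a method, based on pairwise sequence comparisons, that returns $\tau$ w.h.p. It runs in time polynomial in $n$ and $k$, except when $\gamma<1/2$ and $\nu>\gamma$.*

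*(iii) If methods are told the group of every taxon, then (i) and (ii) hold with $\kappa_{\rm res}$ in place of $\kappa^*$, and polynomial time always suffices.*

We prove the lower bounds in Section 4 and the upper bounds in Section 5.

As $\nu\to0$ we recover the four-taxon requirement $e^{2\gamma T}/l_0^2$. Part (iii) confirms, to exponential order, the idea of an effective branch length: each group acts as one branch of length $\max\{T-\gamma^{-1}\log N,0\}$. The long and short branches interact multiplicatively only through $\kappa_{\rm res}$. Once $\nu\ge\gamma$, the requirement is just the larger of $l_0^{-2}$ and $e^{\kappa_{\rm pl}T}$.

### 3.1. Taxa or characters?

For $\alpha=0$, Theorem 3.1 gives the following sequence lengths, up to a factor $M^{o(1)}$.

| Regime | Sites required | Doubling $N$ divides this by |
|---|---|---|
| $\gamma\ge1$ | $M^{2\gamma}/N^2$ | $4$ |
| $\frac12\le\gamma\le1$ | $(M/N)^{2\gamma}$ | $4^\gamma$ |
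| $\gamma\le\frac12$, $N\le M^\gamma$ | $M^{2\gamma}/N$ | $2$ |
| $\gamma\le\frac12$, $N\ge M^\gamma$ | $(M/N)^{\gamma/(1-\gamma)}$ | $2^{\gamma/(1-\gamma)}$ |

The total number of nucleotides sequenced is of order $Nk$. Its smallest feasible exponent is $b(\nu)=\nu+\kappa^*$.

**Corollary 3.2.**

*(i) Let $\alpha=0$. If $\gamma>1/2$, then $b$ is strictly decreasing. If $\gamma\le1/2$, then $b(\nu)\ge2\gamma$ for all $\nu$, so no number of taxa improves on the four-taxon exponent.*

*(ii) Let $\alpha>0$. If $\gamma\le1/2$, then $b$ is minimized at $\nu=\gamma$. If $1/2<\gamma<1$, it is minimized at $\nu=\max\{\gamma,1-\alpha/\gamma\}$. If $\gamma\ge1$, it is strictly decreasing.*

*Proof:* Part (i) can be read from the table. For (ii), $b$ is the maximum of $\nu+\kappa_{\rm pl}$ and $\nu+\kappa_{\rm res}=2\alpha+\gamma+|\nu-\gamma|$. If $\gamma\le1/2$, both are minimized at $\nu=\gamma$. If $\gamma>1/2$, both decrease while $\nu<\gamma$. For $\nu\ge\gamma$ the first decreases and the second increases, and the two linear expressions agree at $1-\alpha/\gamma$. $\Box$

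All these optimal designs lie in the polynomial-time range of Theorem 3.1.

With speciation rate $\lambda$ and substitution rate $\mu$ per site, $\gamma=4\mu/\lambda$ for the symmetric two-state model and $\gamma=8\mu/(3\lambda)$ for the Jukes–Cantor model. When $\alpha=0$, taxa are therefore the better purchase exactly when $\mu/\lambda>1/8$ and $\mu/\lambda>3/16$, respectively. The Kesten–Stigum threshold, which governs root state reconstruction in the two-state model (Evans et al., 2000), is $\gamma=1$.

## 4. A general lower bound

Let $X$ have law $\pi$, and let $O$ be a finite-valued observation with law $R$. On the support of $R$, write $\mathbb P(O=o\mid X=x)=R(o)(1+f(x,o))$, and define
$$D(X;O)=\sum_{x,o}\pi(x)R(o)f(x,o)^2.$$
The function $f$ has mean zero in each argument separately. The mutual information satisfies $I(X;O)\le D(X;O)\le|G|$. With $\pi_*=\min_x\pi(x)$, the squared $L^2(R)$ norm of $f(x,\cdot)$ is at most $D(X;O)/\pi_*$ for every $x$. Below, $D$ is always computed conditionally on the sampled tree.

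### 4.1. Information about an ancestral state

**Lemma 4.1.** *Let $X_0,\dots,X_p$ be the states of one site at points of a fixed tree, and let $t_j$ be the path length between points $0$ and $j$. Suppose that $O_1,\dots,O_p$ are conditionally independent given these states, and that the conditional law of $O_j$ depends only on $X_j$. With $D_j=D(X_j;O_j)$,*
$$D(X_0;O_1,\dots,O_p)\le C\Big(\sum_je^{-\gamma t_j}D_j+\sum_{i\ne j}D_iD_j\Big),$$
*where $C\ge1$ depends only on $\pi$.*

*Proof:* If $\sum_jD_j>2|G|$, the second sum is at least $2|G|^2$ and there is nothing to prove. So assume $\sum_jD_j\le2|G|$.

Let $R$ be the product of the marginal laws of the $O_j$. Given $X_0=x$, the density of $(O_1,\dots,O_p)$ with respect to $R$ is
$$L_x=1+\sum_{A\ne\emptyset}g_A(x,\cdot),\qquad g_A(x,o)=\mathbb E\Big[\prod_{j\in A}f_j(X_j,o_j)\,\Big|\,X_0=x\Big],\tag{4}$$
where $A$ runs over subsets of $\{1,\dots,p\}$. For fixed $x$, these terms are orthogonal in $L^2(R)$.

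By reversibility, $g_{\{j\}}(\cdot,o)=e^{t_jQ}f_j(\cdot,o_j)$. Since $f_j(\cdot,o_j)$ has $\pi$-mean zero, the spectral gap gives
$$\sum_x\pi(x)\|g_{\{j\}}(x,\cdot)\|^2\le e^{-\gamma t_j}D_j.$$
For every $A$, Jensen's inequality gives $\|g_A(x,\cdot)\|^2\le\prod_{j\in A}(D_j/\pi_*)$. Hence
$$\sum_{|A|\ge2}\|g_A(x,\cdot)\|^2\le\pi_*^{-2}e^{2|G|/\pi_*}\sum_{i\ne j}D_iD_j.\tag{5}$$
So $\Delta=\sum_x\pi(x)\|L_x-1\|^2$ obeys a bound of the stated form.

It remains to compare $D$ with $\Delta$. Put $\bar L=\sum_x\pi(x)L_x$, so that $D=\mathbb E_R\sum_x\pi(x)(L_x-\bar L)^2/\bar L$. Where $\bar L\ge1/2$, the integrand is at most $2\sum_x\pi(x)(L_x-1)^2$. Where $\bar L<1/2$, it is at most $1/(2\pi_*)$, because $L_x\le\bar L/\pi_*$, while $\sum_x\pi(x)(L_x-1)^2\ge1/4$. Thus $D\le2\Delta/\pi_*$. $\Box$

Let $d(u)$ be the expected value of $D(X;O)$, where $X$ is the state of a lineage at age $u$ and $O$ lists the states of the taxa below it.

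**Lemma 4.2.** *Uniformly for $0\le u\le T$, we have $d(u)\le e^{O(\sqrt T)}\chi(u)$.*

*Proof:* We have $d(0)\le|G|\rho$. Apply Lemma 4.1 to a lineage of age $v+h$ and its descendants at age $v$, whose subtrees are i.i.d. By (Y1),
$$d(v+h)\le C\big(e^{(1-\gamma)h}d(v)+2e^{2h}d(v)^2\big).$$
Thus $d(v+h)\le3Ce^{(1-\gamma)h}d(v)$ whenever $e^{(1+\gamma)h}d(v)\le1$.

Take $J=\lceil\sqrt T\rceil$ and $h=u/J\le\sqrt T$. Induction gives $d(jh)\le|G|(3C)^j\rho e^{(1-\gamma)jh}$ for all $j\le J$, provided that
$$|G|(3C)^Je^{(1+\gamma)\sqrt T}\max\{\rho,\rho e^{(1-\gamma)u}\}\le1.$$
In that case the lemma follows. Since $\rho$ is exponentially small in $T$, the proviso can fail only if $\rho e^{(1-\gamma)u}\ge e^{-O(\sqrt T)}$. Then the bound $d(u)\le|G|$ suffices. $\Box$

### 4.2. Resolving the short edge

*Proof of the lower bound when $\kappa<\kappa_{\rm res}$:* Reveal the four group trees, with their labels, to the method. Let $X_i$ be the state at the start of group $i$, let $O_i$ list the states of its taxa, and put $D_i=D(X_i;O_i)$.

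Let $\mu_\tau$ be the law of $(X_1,\dots,X_4)$ under $\tau$. Its marginals equal $\pi$. The four states agree unless a substitution occurs on the interior edge, so $\|\mu_\tau-\mu_{\tau'}\|_1\le Cl_0$ for any other pairing $\tau'$.

With respect to the product $R$ of the laws of the $O_i$, a site pattern has density
$$L_\tau(o)=\sum_{x\in G^4}\mu_\tau(x)\prod_{i=1}^4\big(1+f_i(x_i,o_i)\big).$$
Expand the product. Terms containing at most one factor $f_i$ do not depend on $\tau$. Therefore
$$\|L_\tau-L_{\tau'}\|_{L^2(R)}\le Cl_0\max_iD_i.$$

W.h.p. none of the four lineages speciates during its first $1/T$ units of time. In that case, irreducibility gives
$$1+f_i\ge\min_{x,y}(e^{Q/T})_{xy}\ge cT^{-|G|},$$
and so $L_{\tau'}\gtrsim1$. The Kullback–Leibler divergence for one site is at most $\mathbb E_R[(L_\tau-L_{\tau'})^2/L_{\tau'}]\lesssim l_0^2\max_iD_i^2$.

By Lemma 4.2, Markov's inequality and (3), the divergence for $k$ sites is w.h.p. at most $e^{(\kappa-\kappa_{\rm res})T+O(\sqrt T)}$. This tends to zero. By Pinsker's inequality, the three laws of the data become indistinguishable, and every method succeeds with probability $1/3+o(1)$. This also proves the lower bound in part (iii). $\Box$

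### 4.3. Placing the focal taxa

*Proof of the lower bound when $\kappa<\kappa_{\rm pl}$:* We first show that, for each focal taxon $i$, w.h.p.
$$D\big(Y_i;(Y_a)_{a\ne i}\big)\le e^{-\kappa_{\rm pl}T+O(\sqrt T)}.\tag{6}$$
By (F1), we may generate group $i$ under $\mathbb P^*$.

Take $J=\lceil\sqrt T\rceil$ and $h=T/J$. Let $H_j$ be the value of $D$ between the state of the spine at age $jh$ and the states of all taxa not below that point. Thus $H_0$ is the left side of (6). For a subtree $v$ branching from the spine at age $u_v$, let $D_v$ be the value of $D$ between its initial state and its taxa. Let $F_j$ be the sum of $D_v$ over $u_v\in[jh,(j+1)h)$.

Apply Lemma 4.1 with $X_0$ on the spine at age $jh$. The observations are these side subtrees, together with the taxa not below the spine point of age $(j+1)h$. We obtain
$$H_j\le C\big(e^{-\gamma h}H_{j+1}+F_j+2H_{j+1}F_j+F_j^2\big).$$
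Both $H_j$ and $H_{j+1}$ are at most $|G|$. Considering $F_j\le1$ and $F_j>1$ separately gives $H_j\le C'(e^{-\gamma h}H_{j+1}+F_j)$. Similarly, $H_J\le C'\sum_{i'\ne i}D_{i'}$, where the $D_{i'}$ refer to the other three groups. Iterating,
$$H_0\le e^{O(\sqrt T)}\Big(e^{-\gamma T}\sum_{i'\ne i}D_{i'}+\sum_ve^{-\gamma u_v}D_v\Big).$$

The expected number of taxa in side subtrees with $u_v<u_0-\sqrt T$ is at most $2m(u_0-\sqrt T)=2e^{-\sqrt T}$. So w.h.p. all those subtrees have $D_v=0$. By Lemma 4.2 and (3), the remaining terms in the bracket have expectation
$$3e^{-\gamma T}d(T)+\int_{u_0-\sqrt T}^T2e^{-\gamma u}d(u)\,du\le e^{-\kappa_{\rm pl}T+O(\sqrt T)}.$$
Markov's inequality now gives (6).

Modify the data by replacing the four focal sequences with independent sequences whose letters are i.i.d. from $\pi$. Given the tree, the chain rule bounds the Kullback–Leibler divergence of the true data from the modified data by
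$$k\sum_{i=1}^4I\big(Y_i;(Y_a)_{a\ne i}\big).$$
By (6), this tends to zero in probability. The modification therefore changes the success probability of any method by $o(1)$.

The modified data are independent of $\tau$. Indeed, the four groups are identically distributed, and renumbering them changes $\tau$ without changing the pooled non-focal sequences. Hence the success probability is $1/3+o(1)$. This completes the proof of Theorem 3.1(i). $\Box$

## 5. A method that attains the bound

Assume that $\kappa>\kappa^*$. Fix a small $\delta>0$, depending only on $\gamma,\nu,\alpha$ and $\kappa$, and condition on a tree that satisfies Lemma 2.1.

The method splits the sites into a bounded number of equal batches and uses a fresh batch at each step. We write $\hat\Sigma_{ab}$ for the average of $\phi(Y_a)\phi(Y_b)$ over the current batch, and define $\hat\Sigma(S,S')$ in the same way as $\Sigma(S,S')$. Arbitrary choices are made using an auxiliary random ordering of the taxa, so that (F2) applies.

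### 5.1. Concentration

For a vector $w$ indexed by the taxa, let $\sigma(w)^2=\sum_{a,b}|w_a||w_b|\Sigma_{ab}$.

**Lemma 5.1.** *Let $w,w'$ be chosen independently of the current batch, and let $x>0$. With probability at least $1-2e^{-x}$,*
$$|w^\top(\hat\Sigma-\Sigma)w'|\lesssim\sigma(w)\sigma(w')\big(\sqrt{x/k}+x/k\big).$$

*Proof:* For a vertex $v$ of age $u_v$, let $X_v$ be its state, let $\bar v$ be its parent, and put $W_v=e^{-\gamma u_v/2}\sum_{a\text{ below }v}w_a$. A taxon counts as lying below itself. Telescoping along the path to each taxon gives
$$\sum_aw_a\phi(Y_a)=\sum_vW_v\big(\phi(X_v)-e^{-\gamma(u_{\bar v}-u_v)/2}\phi(X_{\bar v})\big),$$
where the subtracted term is omitted at the root.

List parents before their children. The summands are then martingale differences, bounded by $2\|\phi\|_\infty|W_v|$. By Lemma 2.1(a),
$$\sum_vW_v^2\le\sum_{a,b}|w_a||w_b|\sum_{v\text{ above }a\text{ and }b}e^{-\gamma u_v}\le6T\sigma(w)^2.$$
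By Azuma's inequality, $\sum_aw_a\phi(Y_a)$ has sub-Gaussian norm at most $C\sqrt T\sigma(w)$.

The product of two sub-Gaussian variables has sub-exponential norm at most the product of their norms. Bernstein's inequality for the average over the batch gives the result (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). $\Box$

Take $x=T^2$. For any collection of at most $e^{3T}$ pairs of sets chosen independently of the batch, we then have w.h.p., simultaneously,
$$|\hat\Sigma(S,S')-\Sigma(S,S')|\lesssim\sqrt{V(S)V(S')/k}.\tag{7}$$

### 5.2. Climbing the tree

A *$u$-cover* consists of a set $A$ containing all but $o(N)$ of the taxa and, for each $a\in A$, a set $S_a$ such that
$$S_a\subseteq B_a(u+3),\qquad|S_a|\ge m(u)/(2T).$$
For example, the singletons form a $u_0$-cover.

**Lemma 5.2.** *Let $u,u'$ be prescribed ages with $u+3\le u'\le\min\{u+\delta T,(1-\delta)T\}$, and suppose that $k\ge e^{3\gamma\delta T}\chi(u)^{-2}$. Then w.h.p. one batch converts a $u$-cover into a $u'$-cover, in polynomial time.*

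*Proof:* For $a\in A$, define
$$S_a'=\{b\in A:\hat\Sigma(S_a,S_b)\ge e^{-\gamma(u'+1)}\}.$$
By (2) and (7), all estimation errors are $\lesssim e^{-\gamma u}\chi(u)^{-1}k^{-1/2}$, and hence are $o(e^{-\gamma u'})$.

If $u_{ab}\le u'$, then $S_a$ and $S_b$ lie in one $u'$-clade, so $\Sigma(S_a,S_b)\ge e^{-\gamma u'}$. If $u_{ab}>u'+2$, every pair in $S_a\times S_b$ has its most recent common ancestor at age $u_{ab}$, so $\Sigma(S_a,S_b)<e^{-\gamma(u'+2)}$. Therefore
$$A\cap B_a(u')\subseteq S_a'\subseteq B_a(u'+2).$$

Retain those $a$ with $|S_a'|\ge m(u')/T$. A discarded taxon lies in a $u'$-clade with fewer than $m(u')/T$ members of $A$. By Lemma 2.1(c), at most $\sqrt Te^{T-u'}m(u')/T=N/\sqrt T$ taxa are discarded. $\Box$

**Lemma 5.3.** *Let $u=(1-\delta)T$. Suppose that for each focal taxon $i$ we have a set $S_i$ inside group $i$, with $|S_i|\gtrsim m(u)$. If $\kappa>\kappa_{\rm res}$ and $\delta$ is small enough, then w.h.p. the pair $i\ne j$ that maximizes $\hat\Sigma(S_i,S_j)$ on a fresh batch is a sister pair of $\tau$.*

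*Proof:* The value of $\Sigma(S_i,S_j)$ is $e^{-\gamma T}$ for sisters and $e^{-\gamma(T+l_0/2)}$ otherwise. The gap is at least $cl_0e^{-\gamma T}$. By (2) and (7), the errors are
$$\lesssim e^{-\gamma u}\chi(u)^{-1}k^{-1/2}\le e^{(1+\gamma)\delta T}e^{-\gamma T}\chi(T)^{-1}k^{-1/2}.$$
By (3), they are $o(l_0e^{-\gamma T})$ once $2(1+\gamma)\delta<\kappa-\kappa_{\rm res}$. $\Box$

Taking $S_i$ to be the whole of group $i$ proves the upper bound in Theorem 3.1(iii).

*Proof of Theorem 3.1(ii) for $\gamma\ge1/2$:* The function $\chi$ is monotone, so for $u_0\le u\le T$,
$$\chi(u)^{-2}\le\max\{\chi(u_0)^{-2},\chi(T)^{-2}\}\le e^{\kappa^*T}.$$
For small $\delta$, Lemma 5.2 therefore takes us from the singletons at age $u_0$ to a $(1-\delta)T$-cover in $\lceil1/\delta\rceil$ equal steps. By (F2), w.h.p. the focal taxa are covered. Lemma 5.3 then identifies $\tau$. $\Box$

### 5.3. Starting the climb when sites evolve slowly

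*Proof of Theorem 3.1(ii) for $\gamma<1/2$:* Here $\kappa_{\rm pl}<2\gamma(1-\nu)$, so we cannot start from singletons. We instead find large clades directly. Put
$$u=(\xi-\delta)T,\qquad m=m(u),\qquad\varepsilon=e^{-\gamma u},\qquad\chi=\chi(u)=m\varepsilon\le1.$$
By (3), $m\varepsilon^2=e^{-(\kappa_{\rm pl}+(1-2\gamma)\delta)T}$. Also $\xi>1-\nu$. So for small $\delta$,
$$k\ge\frac{e^{10\delta T}}{m\varepsilon^2},\qquad m^{1-\gamma}\ge e^{10\delta T}.\tag{8}$$
Set
$$s=\lceil m/T\rceil,\qquad\beta=e^{-\sqrt T},\qquad\theta=e^{-2\delta T}\chi,$$
and note that $\rho^\gamma=\chi m^{\gamma-1}\le e^{-8\delta T}\theta$.

**Step 1: removing unusually close relatives.** Delete every taxon $a$ for which $\hat\Sigma_{ab}>2\theta$ for some $b\ne a$. Let $P$ be the set that remains. By (7) and (8), the errors are $\lesssim k^{-1/2}\le e^{-5\delta T}\chi$, and hence are $o(\theta)$.

A deleted taxon thus has a relative $b$ with $\Sigma_{ab}>\theta\ge e^{8\delta T}\rho^\gamma$, which forces $u_{ab}<u_0-\log T$. By Lemma 2.1(d), only $o(N)$ taxa are deleted.

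Distinct members of $P$ have $\Sigma_{ab}\le3\theta$. So for $a\in P$ and $S\subseteq P\setminus\{a\}$ with $|S|\le z$, inequality (1) becomes
$$\sum_{b\in S}\Sigma_{ab}\lesssim\theta+\chi\,(z/m)^{1-\gamma}.\tag{9}$$

**Step 2: purifying an approximate clade.** Call $K\subseteq P$ a *seed*, with *core* $B$, if $B$ is a $(u+1)$-clade and
$$|K\cap B|\ge s/2,\qquad|K\setminus B|\le\beta s.$$
Given at most $n$ seeds, use a fresh batch to define, for each of them,
$$K^*=\{a\in P:\hat\Sigma(\{a\},K\setminus\{a\})\ge e^{-2\gamma}\varepsilon\}.$$
Let $B^+$ be the $(u+3)$-clade containing $B$. We claim that w.h.p., for all the seeds,
$$P\cap B\subseteq K^*\subseteq B^+.\tag{10}$$

By (2), (7) and (8), the errors are $\lesssim(mk)^{-1/2}\le e^{-5\delta T}\varepsilon$. If $a\in P\cap B$, then $\Sigma(\{a\},K\setminus\{a\})\ge(1-o(1))e^{-\gamma}\varepsilon$. If $a\in P\setminus B^+$, the members of $K\cap B$ contribute at most $e^{-3\gamma}\varepsilon$ to this average. By (9), the other members contribute
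$$\lesssim m^{-1}(\theta+\chi\beta^{1-\gamma})=\varepsilon(e^{-2\delta T}+\beta^{1-\gamma}),$$
which is $o(\varepsilon)$ even after multiplication by a power of $T$. This proves (10).

It remains to find seeds. There are two cases.

**Step 3(a): finding seeds when $\nu>\gamma$.** Call a set $K\subseteq P$ of size $s$ *cohesive* if
$$\hat\Sigma(K_1,K_2)\ge e^{-\gamma/2}\varepsilon$$
for every partition of $K$ into two parts $K_1,K_2$ of size at least $\beta s$.

There are at most $(n+1)^{2s}\le e^{2Ts}$ pairs of sets with sizes in $[\beta s,s]$. By Lemma 2.2 and $\varepsilon\le1/m$, every such set has $V\lesssim1/(\beta m)$. Apply Lemma 5.1 with $x=3Ts$. W.h.p., for all these pairs at once,
$$|\hat\Sigma(K_1,K_2)-\Sigma(K_1,K_2)|\lesssim\beta^{-1}\big((mk)^{-1/2}+k^{-1}\big)\le2\beta^{-1}e^{-5\delta T}\varepsilon.$$
The errors are therefore $o(\varepsilon)$. In particular, any $s$ members of $P$ from one $u$-clade form a cohesive set.

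Conversely, let $K$ be cohesive. No union of $(u+1)$-clades can contain between $\beta s$ and $(1-\beta)s$ members of $K$, since the resulting partition would have $\Sigma(K_1,K_2)<e^{-\gamma}\varepsilon$. If every $(u+1)$-clade contained fewer than $\beta s$ members, we could build such a union by adding clades one at a time. So some clade contains at least $\beta s$ members, and hence more than $(1-\beta)s$. Thus $K$ is a seed.

By exhaustive search, choose a maximal family of disjoint cohesive sets. It omits fewer than $s$ members of $P$ from each $u$-clade, so by Lemma 2.1(c) it omits $o(N)$ taxa in total. At most $\beta n=o(N)$ further taxa lie outside the core of their own seed.

Apply Step 2. By (10), the union $A$ of the sets $K^*$ contains all but $o(N)$ of the taxa. For $a\in A$, let $S_a$ be any $K^*$ containing $a$. Then $S_a\subseteq B_a(u+3)$ and $|S_a|\ge s/2$, so we have a $u$-cover.

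For $v\ge u$, we have $\chi(v)^{-2}\le\chi^{-2}\le ke^{-10\delta T}$ by (8). Lemma 5.2 therefore takes us to a $(1-\delta)T$-cover in a bounded number of steps. As before, (F2) and Lemma 5.3 identify $\tau$.

**Step 3(b): finding seeds when $\nu\le\gamma$.** Now $\xi=1$, so $u=(1-\delta)T$ and $N=me^{\delta T}$. No climbing is needed, and a spectral calculation replaces the search. All matrices below are indexed by $P$, and $\|\cdot\|$ is the operator norm.

Put $u'=(1-2\delta)T$ and $\Gamma_{ab}=e^{-\gamma\max\{u_{ab},u'\}}$. Taxa in the same $u'$-clade have identical rows in $\Gamma$. By Lemma 2.1(c), its rank is at most $r=\lceil\sqrt Te^{2\delta T}\rceil$.

The off-diagonal entries of $\Sigma-\mathrm{Id}-\Gamma$ vanish unless $u_{ab}<u'$, and in that case they lie in $[0,\Sigma_{ab}]$. The diagonal entries have absolute value $e^{-\gamma u'}\le\chi e^{-9\delta T}$. Since $|B_a(u')|\lesssim me^{-\delta T}$, bounding row sums by (9) gives
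$$\|\Sigma-\mathrm{Id}-\Gamma\|\lesssim\chi e^{-(1-\gamma)\delta T}.$$

Next, (1) gives $\|\Sigma\|\lesssim1+Ne^{-\gamma T}\le2$, so $\sigma(w)\lesssim1$ for all unit vectors $w$. Apply Lemma 5.1, with $x=3n$, to a $1/4$-net of the unit sphere with at most $9^n$ points. By (8), $N/k\le\chi^2e^{-9\delta T}$, so w.h.p.
$$\|\hat\Sigma-\Sigma\|\lesssim\sqrt{N/k}+N/k\le2\chi e^{-4\delta T}.$$
Hence $E=\hat\Sigma-\mathrm{Id}-\Gamma$ satisfies $\|E\|\lesssim\chi e^{-(1-\gamma)\delta T}$.

Let $\tilde\Gamma$ be a best approximation to $\hat\Sigma-\mathrm{Id}$ of rank at most $r$, obtained by truncating its eigendecomposition. Then $\tilde\Gamma-\Gamma$ has norm at most $2\|E\|$ and rank at most $2r$. Therefore
$$\sum_{a,b}(\tilde\Gamma_{ab}-\Gamma_{ab})^2\le8r\|E\|^2\lesssim Nm\varepsilon^2e^{-(1-2\gamma)\delta T}.\tag{11}$$

Define $K_a=\{b\in P:\tilde\Gamma_{ab}\ge e^{-\gamma/2}\varepsilon\}$. Call $(a,b)$ *wrong* if $u_{ab}\le u$ and $b\notin K_a$, or if $u_{ab}>u+1$ and $b\in K_a$. Each wrong pair contributes at least $c\varepsilon^2$ to (11). Since $\gamma<1/2$, only $o(N)$ rows contain more than $\beta s$ wrong pairs.

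By Lemma 2.1(c), only $o(N)$ members of $P$ have $|P\cap B_a(u)|<s$. For every other $a\in P$ with at most $\beta s$ wrong pairs, $K_a$ is a seed with core $B_a(u+1)$. By (F2), w.h.p. this includes all four focal taxa.

By (10), the sets $S_i=K_i^*$ satisfy the hypotheses of Lemma 5.3, which identifies $\tau$. Every step in this case takes polynomial time. This completes the proof of Theorem 3.1. $\Box$

## 6. Further extensions and concluding comments

### 6.1. Extinction

Suppose that each group evolves by a birth–death process with speciation rate $\lambda$ and extinction rate $\lambda-1$, so that time is scaled by the net diversification rate. Sample each extant species with probability $\rho/\lambda$, and condition on each group being represented.

The tree spanned by the sample is a coalescent point process whose node ages exceed $u$ with probability $1/(1+\rho(e^u-1))$ (Lambert and Stadler, 2013). This law does not depend on $\lambda$, and the data depend on the tree only through the part spanned by the sample. Theorem 3.1 and Corollary 3.2 therefore hold unchanged.

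### 6.2. Random quartets in a single tree

The same threshold governs the proportion of quartets that can be resolved in an ordinary sampled Yule tree.

**Theorem 6.1.** *Sample one Yule tree of age $T$ as above, and choose four distinct focal taxa uniformly at random. Then parts (i) and (ii) of Theorem 3.1 hold for their unrooted topology, with $\kappa^*$ evaluated at $\alpha=0$.*

*Proof:* Let $u=(1-\delta)T$. By Lemma 2.1(b), w.h.p. the focal taxa lie in distinct $(u+3)$-clades.

*Upper bound.* By (Y1), the expected number of pairs of speciation events older than $u$ and within $e^{-3\delta T}$ of each other is $O(e^{-\delta T})$. So w.h.p. the distinct values among the $u_{ij}$ differ by at least $e^{-3\delta T}$.

Section 5 produces sets $S_i\subseteq B_i(u+3)$ with $|S_i|\gtrsim m(u)$, and these satisfy $\Sigma(S_i,S_j)=e^{-\gamma u_{ij}}$. For small $\delta$, the proof of Lemma 5.3, with $l_0$ replaced by $e^{-3\delta T}$, finds a pair minimizing $u_{ij}$. Such a pair is a cherry of the quartet.

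*Lower bound.* If $\kappa<\kappa_{\rm pl}$, Section 4.3 applies with the other three groups omitted. The modified data are independent of the topology because the four focal labels are exchangeable.

Suppose instead that $\kappa<2(\gamma-\nu)$. Let $D_j$ refer to the subtrees descending from the lineages of age $u$. By Lemma 4.2, w.h.p.
$$\sum_jD_j\le e^{(\nu-\gamma+\gamma\delta)T+O(\sqrt T)}.$$
Average (4) over the root state. The terms with $|A|=1$ vanish. By (5), the $\chi^2$ divergence of the law of one site from the product of its marginals on these subtrees is at most $C(\sum_jD_j)^2$. For small $\delta$, this is $o(1/k)$.

We may therefore generate the sequences independently on each subtree, at a cost of $o(1)$ in total variation. The subtrees are i.i.d. and independent of the older part of the tree, so permuting their points of attachment changes neither the law of the tree nor these data. When the focal taxa lie in distinct subtrees, their topology is thus uniform given the data. $\Box$

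### 6.3. What remains open

Our results determine exponents, so they leave factors of $e^{o(T)}$ unresolved. They assume a strict clock, a common rate across sites, and known $Q$, $T$ and $\rho$. The assumption $\nu<1$ is used in Lemma 4.2. Under complete sampling, some models allow reconstruction beyond the Kesten–Stigum threshold (Mossel et al., 2011), and the spectral gap alone should no longer determine the answer.

When $\gamma<1/2$ and $\nu>\gamma$, our optimal method uses exhaustive search. Climbing from singletons takes polynomial time, but it needs $\kappa>2\gamma(1-\nu)$, which exceeds $\kappa_{\rm pl}$. Even et al. (2024) give evidence of a computational barrier in the analogous Gaussian clustering problem. We have not proved such a barrier here. It would be interesting to know whether there are sequence lengths at which a deep divergence is determined by the data but cannot be found efficiently.
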